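# Computing the Shapley Value in Allocation Problems: Brute Force Can Be Beaten for Each Capacity but, under SETH, Not Uniformly

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an allocation game, $n$ agents share indivisible goods, and each receives at most $k$ of them. The Shapley value can be computed by visiting all $2^n$ coalitions. Lupia et al. (2017) bound the value of an agent with $d$ neighbors from both sides by visiting $2^d$ sets of neighbors. We study how far the base 2 can be lowered.

Under the randomized Strong Exponential Time Hypothesis (SETH), no base below 2 works for all capacities. For every $\varepsilon>0$ there is a constant $k$ for which, up to polynomial factors, the value cannot be computed in time $2^{(1-\varepsilon)n}$, and no number between the two bounds can be computed in time $2^{(1-\varepsilon)d}$. Under the randomized Exponential Time Hypothesis, exponential time is needed already for $k=1$.

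For each single capacity, however, the base 2 can be lowered. We give a zero-error randomized algorithm that computes all Shapley values in expected time $2^{(1-\varepsilon_k)n}$, up to a polynomial factor, where $\varepsilon_k=\Omega(k^{-3}\log^{-9}(2k))$. It needs no assumption on how the agents interact. For $k=1$ we obtain the base $1.71$ deterministically. For $k\ge2$ the saving is too small to be of practical use.

## 1 Introduction

### 1.1 Coalitional Games

A coalitional game $\langle N,v\rangle$ assigns a worth $v(X)$ to each subset $X$ of a set $N$ of $n$ agents. Write $marg(i,X)=v(X\cup\{i\})-v(X\setminus\{i\})$. The *Shapley value* (Shapley, 1953) pays agent $i$ its expected marginal contribution to its predecessors in a uniformly random order:

$$\phi_i=\sum_{X\subseteq N\setminus\{i\}}\frac{|X|!\,(n-|X|-1)!}{n!}\,marg(i,X).$$

If $v$ can be evaluated in polynomial time, this formula takes time $O^*(2^n)$, where $O^*$ hides a factor polynomial in the input size.

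### 1.2 Allocation Games

In an allocation game, the worth of a coalition is the largest total value of goods that its members can collect, taking at most $k$ each. We call $k$ the *capacity*. The Italian research assessment program VQR gives an example with $k=2$, in which agents are researchers and goods are publications.

Computing the Shapley value of these games is #P-hard (Greco & Scarcello, 2014). Polynomial-time algorithms are known under structural restrictions such as bounded treewidth (Greco, Lupia, & Scarcello, 2015, 2020). For unrestricted instances, Lupia, Mendicelli, Ribichini, Scarcello, and Schaerf (2017) simplify the game, solve its small components by enumeration, and sample in the large ones. They also compute bounds $LB_i\le\phi_i\le UB_i$ in time $O^*(2^d)$, where $d$ is the number of agents competing with $i$ for some good. They ask for tighter bounds whose cost can be adjusted to the available time.

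Related questions have been studied for the Tutte polynomial, another sum over all subsets. Björklund, Husfeldt, Kaski, and Koivisto (2008) treat graphs, in terms of the number of vertices, and Björklund and Kaski (2020) treat linear matroids, in terms of the rank. Query lower bounds for the Shapley value (e.g., Uribarri & Matakos, 2026) do not apply to algorithms that can inspect the goods. To our knowledge, neither a base below 2 nor a lower bound on the base has been established for unrestricted allocation games, even for $k=1$.

### 1.3 Contribution

Let $base(k)$ be the infimum of the numbers $b\ge1$ such that a randomized algorithm computes the Shapley value for capacity $k$ in time $O^*(b^n)$. We prove the following.

- Under SETH, $base(k)\to2$ as $k\to\infty$. The same barrier applies to $LB_i$, to $UB_i$, and to any tighter bounds. Moreover, intervals of width $\rho$ cannot be computed for all capacities in time $O^*(\rho^{-(1-\varepsilon)})$ (Theorem 1).
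- Under ETH, $base(k)>1$ for every $k$ (Theorem 2).
- Unconditionally, $base(1)<1.71$, and $base(k)<2$ for every $k$ (Theorems 3 and 4).

Thus the capacity in Theorem 1 must depend on $\varepsilon$, and no fixed capacity forces brute force. Theorem 4 is the main technical result. Its proof fixes the membership of all agents outside a small random set, and shows that the remaining games have, on average, short descriptions that can be found quickly.

## 2 Preliminaries

An *allocation scenario* $\langle N,\mathbb G,\Omega,\mathtt{val},k\rangle$ consists of agents $N$, goods $\mathbb G$ with non-negative rational values $\mathtt{val}$, a set $\Omega(i)\subseteq\mathbb G$ of goods wanted by each agent $i$, and a capacity $k\ge1$. An allocation for $X\subseteq N$ gives each $i\in X$ at most $k$ goods from $\Omega(i)$ and uses no good twice. The worth $v(X)$ is the largest total value of such an allocation.

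We write $\Omega(X)=\bigcup_{i\in X}\Omega(i)$, and $\Gamma(W)$ for the set of agents who want some good in $W$. We abbreviate $X\cup\{i\}$ and $X\setminus\{i\}$ to $X+i$ and $X-i$. The bracket $[\,\cdot\,]$ is 1 if its condition holds and 0 otherwise.

In a *unit scenario* all goods have value 1. Replace each agent by $k$ copies. Then $v(X)$ is the rank of the copies of $X$ in a transversal matroid. Hence $marg(i,X)$ lies in $\{0,\dots,k\}$ and does not increase as $X$ grows. The deficiency form of Hall's theorem (Ore, 1955) gives

$$v(X)=k|X|-D(X),\quad\text{where}\quad D(X)=\max_{S\subseteq X}h(S),\quad h(S)=k|S|-|\Omega(S)|.\tag{1}$$

Let $Neigh(i)$ be the set of agents $j\ne i$ with $\Omega(i)\cap\Omega(j)\neq\emptyset$. Put $d=|Neigh(i)|$ and $O_i=N\setminus(Neigh(i)+i)$. The bounds of Lupia et al. (2017, Algorithm 1) are

$$LB_i=\sum_{P\subseteq Neigh(i)}y_P\,marg(i,O_i\cup P),\qquad UB_i=\sum_{P\subseteq Neigh(i)}y_P\,marg(i,P).$$

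Here $y_P=|P|!\,(d-|P|)!/(d+1)!$ is the probability that the neighbors preceding $i$ are exactly those in $P$. In particular, $UB_i$ is the Shapley value of $i$ in the scenario restricted to $Neigh(i)+i$.

Both hypotheses below refer to bounded-error randomized algorithms. ETH states that, for some $\sigma>0$, 3-SAT on $n$ variables cannot be solved in time $O^*(2^{\sigma n})$. SETH states that for every $\varepsilon>0$ there is a $w$ such that $w$-SAT cannot be solved in time $O^*(2^{(1-\varepsilon)n})$. We use two results of Impagliazzo, Paturi, and Zane (2001; see also Impagliazzo & Paturi, 2001).

- *Sparsification.* For all $w$ and $\eta>0$ there is a $\Delta$ with the following property. In time $O^*(2^{\eta n})$, any $w$-CNF can be written as a disjunction of at most $2^{\eta n}$ $w$-CNFs on the same variables, in each of which every variable occurs in at most $\Delta$ clauses.
- *Vertex cover.* Under ETH there is a $\sigma>0$ such that the size of a minimum vertex cover cannot be computed in time $O^*(2^{\sigma s})$, where $s$ is the number of vertices plus edges.

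Logarithms are binary, and $H$ is the binary entropy. For $0<x\le1/2$ we have $x\le H(x)\le2x\log(1/x)$. An $n$-set has at most $2^{H(x)n}$ subsets of size at most $xn$, and at most $2^{(1-2x^2)n}$ subsets of size at most $(1/2-x)n$.

## 3 Useful Properties

The *worth polynomial* of a game is $V(x)=\sum_{X\subseteq N}v(X)x^{|X|}$. The first fact combines standard reductions (cf. Greco & Scarcello, 2014; Greco et al., 2015).

**Fact 1 (Unit scenarios).** *Computing all Shapley values reduces in polynomial time to computing worth polynomials of unit scenarios with the same capacity and at most $n$ agents. In each of these scenarios we may assume $|\mathbb G|=v(N)\le k|N|$.*

*Proof.* Let $w_1>\dots>w_t>w_{t+1}=0$ list the positive values of goods, followed by 0. Let $v_j$ be the unit game on the goods of value at least $w_j$. The sets of goods that can be allocated to a coalition form a matroid, so the greedy algorithm gives $v=\sum_j(w_j-w_{j+1})v_j$. By linearity it suffices to treat unit games.

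Let $V_s$ and $V'_s$ be the coefficients of $x^s$ in the worth polynomials with and without agent $i$. The marginal contributions of $i$ to the $s$-subsets of $N-i$ sum to $V_{s+1}-V'_{s+1}-V'_s$. These sums determine $\phi_i$.

Finally, let $\mathbb G_0$ be the goods used by one maximum matching of all copies of agents. In a bipartite graph, if a set on one side and a set on the other can each be covered by a matching, then one matching covers both (Mendelsohn & Dulmage, 1958). Apply this to $\mathbb G_0$ and any matchable set of copies. By maximality, the resulting matching uses no good outside $\mathbb G_0$. So deleting the other goods leaves $v$ unchanged. ∎

From now on all scenarios are unit scenarios, unless stated otherwise.

**Fact 2 (Raising the capacity).** *Increase $k$ by one, and give each agent a new good that nobody else wants. Then every marginal contribution increases by one, and no neighborhood changes.*

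*Proof.* The function $h$ in (1) is unchanged. ∎

It follows that $base(k)$ is non-decreasing. Next, split a coalition $X$ into its *congested part* $S(X)=\{i\in X: marg(i,X)<k\}$ and its *free part* $F(X)=X\setminus S(X)$.

**Fact 3 (Congested part).** *(a) $S(X)$ is the least maximizer of $h$ among the subsets of $X$. (b) If $X\subseteq X'$, then $S(X)\subseteq S(X')$. (c) If $S(X)\subseteq Y\subseteq X$, then $S(Y)=S(X)$.*

*Proof.* Since $h$ is supermodular, its maximizers are closed under intersection. By (1), an agent $i\in X$ has $marg(i,X)=k$ exactly when some maximizer avoids $i$. This proves (a), and (c) follows from (a). Part (b) holds because marginal contributions do not increase. ∎

## 4 Lower Bounds on the Running Time

### 4.1 The Base 2 Cannot Be Lowered Uniformly

In the following reduction, the Shapley value of one agent reveals the weighted bias of a sparse polynomial over $\mathbb F_2$. The step from a system of constraints to single polynomials, by grouping constraints and summing over linear combinations, is known (cf. Williams, 2018).

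**Theorem 1.** *Assume SETH. For every $\varepsilon\in(0,1)$ there is a $k$ such that, on unit scenarios of capacity $k$ (or of any larger capacity) with a given agent $i$, no bounded-error algorithm does any of the following:*

1. *computes $\phi_i$ in time $O^*(2^{(1-\varepsilon)|N|})$;*
2. *computes some number in $[LB_i,UB_i]$ in time $O^*(2^{(1-\varepsilon)|Neigh(i)|})$;*
3. *given $\rho\in(0,1)$, computes $\phi_i$ up to additive error $\rho$ in time $O^*(\rho^{-(1-\varepsilon)})$.*

*Proof.* Choose $w$ such that $w$-SAT cannot be solved in time $O^*(2^{(1-\varepsilon/2)n})$. Put $\eta=\varepsilon/4$, let $\Delta$ be the constant given by sparsification, and set

$$L=\lceil\Delta/\eta\rceil,\qquad k=\Delta\,2^{wL}.$$

Note that $k$ is even. Sparsify a given $w$-CNF on a set $U$ of $n$ variables, and let $\psi$ be one of the resulting formulas. It has at most $\Delta n$ clauses.

*From clauses to polynomials.* Split the clauses of $\psi$ into $p\le\eta n+1$ groups of at most $L$ clauses. Let $f_j$ be the multilinear polynomial over $\mathbb F_2$ that is 1 exactly when some clause of group $j$ is violated. It has at most $2^{wL}$ monomials. For $z\in\mathbb F_2^p$, put $f^z=\sum_jz_jf_j$. Each variable occurs in at most $\Delta$ groups, and hence in at most $k$ monomials of $f^z$.

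For $X\subseteq U$, let $\xi_X$ be the assignment that is 0 on $X$ and 1 elsewhere. Let $\omega_X=|X|!\,(n-|X|)!/(n+1)!$. These weights sum to 1, and each is at least $2^{-n}/(n+1)$. Define

$$B_z=\sum_{X\subseteq U}\omega_X(-1)^{f^z(\xi_X)}.$$

The average of $(-1)^{f^z(\xi)}$ over $z$ is 1 if all $f_j(\xi)$ vanish, and 0 otherwise. Therefore

$$2^{-p}\sum_zB_z=\sum_{X:\ \xi_X\text{ satisfies }\psi}\omega_X.\tag{2}$$

This is 0 if $\psi$ is unsatisfiable, and at least $2^{-n}/(n+1)$ otherwise.

*From polynomials to scenarios.* Fix $z$ and $t\in\{1,\dots,kn\}$. The agents are the variables in $U$ and one further agent $*$. The goods are:

- one good for each non-constant monomial of $f^z$, wanted by the variables of that monomial;
- $t$ goods wanted by all agents;
- $k-1$ goods wanted only by $*$.

For $X\subseteq U$, let $cov(X)$ count the monomials that meet $X$, and put $T(X)=k|X|-cov(X)$. Each variable meets at most $k$ monomials, so $T$ is non-decreasing and $0\le T\le kn$. The monomials that vanish at $\xi_X$ are those meeting $X$. Since $k$ is even,

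$$f^z(\xi_X)\equiv f^z(\xi_\emptyset)+T(X)\pmod2.\tag{3}$$

We have $h(S)=T(S)-t$ for non-empty $S\subseteq U$, and $h(S+*)=T(S)-t+1$ for all $S\subseteq U$. By monotonicity of $T$,

$$D(X)=\max\{0,T(X)-t\},\qquad D(X+*)=\max\{0,T(X)-t+1\}.$$

Thus $marg(*,X)=k-[T(X)\ge t]$, and the Shapley value $\phi^{z,t}$ of $*$ satisfies

$$k-\phi^{z,t}=\sum_{X\subseteq U}\omega_X[T(X)\ge t].$$

Using (3) and the identity $(-1)^T=1+2\sum_{t=1}^T(-1)^t$, we obtain

$$B_z=(-1)^{f^z(\xi_\emptyset)}\Big(1+2\sum_{t=1}^{kn}(-1)^t\,(k-\phi^{z,t})\Big).$$

*Conclusion.* Satisfiability of the original formula is thus decided by $O^*(2^{2\eta n})$ Shapley values of scenarios with $n+1$ agents. The error probability of each call can be made exponentially small by taking a median of polynomially many runs. An algorithm as in (1) would solve $w$-SAT in time $O^*(2^{(1-\varepsilon/2)n})$, a contradiction.

All $n$ other agents are neighbors of $*$, so $LB_*=UB_*=\phi_*$. This proves the second claim.

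For the third claim, take $\rho=2^{-n}/(5kn(n+1))$. The left side of (2) is then known up to an error of $2kn\rho$, which is less than half the gap. Each call again takes time $O^*(2^{(1-\varepsilon)n})$. Larger capacities are covered by Fact 2. ∎

For comparison with the third claim, sampling achieves error $\rho$ with high probability in time $O^*(\rho^{-2})$ (Maleki et al., 2014).

### 4.2 Every Capacity Requires Exponential Time

The capacities in Theorem 1 are large. For small ones, including that of the VQR, we combine the interpolation customary in hardness proofs for the Shapley value (e.g., Aziz & de Keijzer, 2014) with the block interpolation of Curticapean (2018).

**Theorem 2.** *Assume ETH. There is a $\zeta>0$ such that, for every $k\ge1$, the Shapley value in unit scenarios of capacity $k$ cannot be computed in time $O^*(2^{\zeta n})$.*

*Proof.* By Fact 2 we may take $k=1$. Let $G$ be a graph with $s$ vertices and edges in total. Add a vertex $a$ adjacent to all others, obtaining a graph $G'$ with $s$ edges. Call a subtree of $G'$ *covering* if it contains $a$ and its vertices meet every edge of $G'$. The least number of edges in a covering subtree is the size of a minimum vertex cover of $G$. So this size is the lowest degree of a monomial of

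$$\Phi(\ell)=\sum_{T\text{ covering}}\ \prod_{e\in T}(-\ell_e).$$

We first evaluate $\Phi$ at positive integers $\ell_e$. Replace each edge $e$ by $\ell_e$ parallel copies, $M$ in total, and add $j+1$ loops at $a$. Take the vertices as goods, and the edges and loops as agents who want their endpoints. The worth of a coalition is the number of vertices minus the number of acyclic components of the spanning subgraph it defines. Hence a loop contributes 1 if the component of $a$ is acyclic, and 0 otherwise.

Let $\Pi(p)$ be the probability that this component is acyclic when there are no loops and each edge is present independently with probability $p$. Generating the random order from independent uniform arrival times (Owen, 1972) shows that each loop has Shapley value

$$\int_0^1(1-p)^j\,\Pi(p)\,dp.$$

As $\Pi$ has degree at most $M$, these values for $j=0,\dots,M$ determine it through a non-singular linear system.

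Now $\Pi(p)=\sum_Tp^{|T|}(1-p)^{m(T)-|T|}$. Here $T$ ranges over the subtrees of the multigraph that contain $a$, $|T|$ counts the edges of $T$, and $m(T)$ counts all edges with an endpoint in $T$. Only covering trees have $m(T)=M$, so the coefficient of $p^M$ is $(-1)^M\Phi(\ell)$.

Let $\sigma$ be the vertex cover constant of Section 2, and choose $L$ with $\log(L+1)/L\le\sigma/2$. Split the edges of $G'$ into $\lceil s/L\rceil$ blocks of at most $L$ edges, and use one variable for each block. Monomials of equal degree have equal sign, so the lowest degree of $\Phi$ is preserved.

The resulting polynomial has degree at most $L$ in each variable. It can therefore be interpolated, one variable at a time, from the $O(2^{\sigma s/2})$ points of $\{1,\dots,L+1\}^{\lceil s/L\rceil}$. Every scenario used has at most $2(L+1)s+1$ agents. With $\zeta=\sigma/(4(L+1))$, the total time would be $O^*(2^{\sigma s})$, a contradiction. ∎

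## 5 Summing over Cyclic Flats

We now turn to algorithms. Let $u:2^E\to\mathbb Z$ be monotone and submodular, with $u(\emptyset)=0$ and $c_i=u(\{i\})>0$ for all $i\in E$. Write $c(Y)=\sum_{i\in Y}c_i$. A set $Z$ is *cyclic* if $u(Z)-u(Z-i)<c_i$ for all $i\in Z$. It is a *flat* if $u(Z+i)>u(Z)$ for all $i\in E\setminus Z$ (see Csirmaz, 2020). Let $\mathcal Z$ be the family of cyclic flats.

**Example 1.** Suppose that all agents in $E$ have capacity 1 and want the same $t$ goods, where $0<t<|E|$. Then $u(Y)=\min\{|Y|,t\}$, and the only cyclic flats are $\emptyset$ and $E$. ◁

The Tutte polynomial of a matroid can be recovered from its cyclic flats (Plesken & Bächler, 2014; Eberhardt, 2014). Eberhardt's recursion runs over pairs of cyclic flats. We need a version for general $u$ that keeps only one table per cyclic flat, because we cannot afford time $|\mathcal Z|^2$. The cancellation in its proof is the classical one behind Weisner's theorem on Möbius functions. Beniamini and Nisan (2020) found a related cancellation for bipartite matching.

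A *transform over* a set family $\mathcal L$ takes a function $f:\mathcal L\to\mathbb Z$ and returns $\sum_{A\in\mathcal L,\,A\subseteq B}f(A)$ for every $B\in\mathcal L$.

**Lemma 1.** *Given the numbers $c_i$, the family $\mathcal Z$ and the values of $u$ on $\mathcal Z$, the polynomial $\sum_{Y\subseteq E}u(Y)x^{|Y|}$ can be computed in time $O^*(|\mathcal Z|)$ plus polynomially many transforms over $\mathcal Z$, on integers of polynomial length. Here "polynomial" means polynomial in $c(E)$.*

*Proof.* By submodularity, $cl(Z)=\{i:u(Z+i)=u(Z)\}$ is the least flat containing $Z$, and $u(cl(Z))=u(Z)$. Unions of cyclic sets are cyclic, since marginal contributions do not increase. The closure of a cyclic set is also cyclic, since each added element contributes $0<c_i$. Hence, for $Z,Z'\in\mathcal Z$, the set $Z\vee Z'=cl(Z\cup Z')$ is the least cyclic flat containing both.

Fix $Y\subseteq E$, and consider the supermodular function $e_Y(Z)=c(Y\cap Z)-u(Z)$. Since $u(Y)\le u(Z)+c(Y\setminus Z)$, with equality for $Z=Y$, its maximum is $c(Y)-u(Y)$. An inclusion-minimal maximizer is cyclic, and taking closures does not decrease $e_Y$. So some $Z^*\in\mathcal Z$ is a maximizer. For all $Z\in\mathcal Z$,

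$$e_Y(Z\vee Z^*)\ge e_Y(Z\cup Z^*)\ge e_Y(Z)+e_Y(Z^*)-e_Y(Z\cap Z^*)\ge e_Y(Z).\tag{4}$$

Fix an integer $\theta\ge1$, and define recursively on $\mathcal Z$

$$\mu_Y(Z)=[e_Y(Z)\ge\theta]\,\Big(1-\sum_{Z'\subsetneq Z}\mu_Y(Z')\Big).$$

We claim that

$$\sum_{Z\in\mathcal Z}\mu_Y(Z)=[c(Y)-u(Y)\ge\theta].\tag{5}$$

The function $\mu_Y$ is supported on $\mathcal P=\{Z\in\mathcal Z:e_Y(Z)\ge\theta\}$. If the right side of (5) is 0, then $\mathcal P$ is empty and the claim holds.

Otherwise $Z^*\in\mathcal P$. By (4), the map $Z\mapsto Z\vee Z^*$ sends $\mathcal P$ into $\mathcal P^*=\{A\in\mathcal P:A\supseteq Z^*\}$. Let $\nu(A)$ be the sum of $\mu_Y$ over the preimage of $A$. For every $A\in\mathcal P^*$, the recursion gives

$$\sum_{A'\in\mathcal P^*,\,A'\subseteq A}\nu(A')=\sum_{Z\subseteq A}\mu_Y(Z)=1.$$

By induction, $\nu(Z^*)=1$ and $\nu$ vanishes elsewhere. This proves (5).

We now run the recursion for all $Y$ at once. Put

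$$M_Z=\sum_{Y\subseteq E}\mu_Y(Z)\,x^{|Y|}y^{c(Y)},\qquad Q_A=\prod_{i\in A}(1+xy^{c_i}).$$

By induction, both factors in the definition of $\mu_Y(Z)$ depend only on $Y\cap Z$. Therefore $Q_{E\setminus Z}$ divides $Q_E-\sum_{Z'\subsetneq Z}M_{Z'}$, and the quotient is the generating polynomial of the second factor over $Y\subseteq Z$. For such $Y$, the first factor is $[c(Y)\ge u(Z)+\theta]$. If $\mathrm{cut}_j$ deletes the terms of $y$-degree below $j$, then

$$M_Z=Q_{E\setminus Z}\cdot\mathrm{cut}_{u(Z)+\theta}\left(\frac{Q_E-\sum_{Z'\subsetneq Z}M_{Z'}}{Q_{E\setminus Z}}\right).$$

Process $\mathcal Z$ by increasing cardinality. For each cardinality, one transform per coefficient supplies all the sums $\sum_{Z'\subsetneq Z}M_{Z'}$. The integers have polynomial length, since $|\mu_Y(Z)|$ is at most the number of chains in $2^E$.

By (5), adding $\sum_ZM_Z(x,1)$ over $\theta=1,\dots,c(E)$ gives $\sum_Y(c(Y)-u(Y))x^{|Y|}$. Subtracting this from $\sum_Yc(Y)x^{|Y|}=c(E)\,x(1+x)^{|E|-1}$ completes the computation. ∎

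The next lemma shows that a transform over an exponentially sparse family costs exponentially less than a transform over all subsets. It builds on the trimmed transforms and the disjointness identity of Björklund, Husfeldt, Kaski, and Koivisto (2009).

**Lemma 2.** *Let $\mathcal L$ be a family of subsets of an $r$-set $R$, and let $0<\gamma\le1/4$. A transform over $\mathcal L$ takes time $O^*\big(2^{(1-2\gamma^2)r}+|\mathcal L|\,2^{H(2\gamma)r}\big)$.*

*Proof.* Suppose that a family $\mathcal K$ contains two families $\mathcal A$ and $\mathcal B$, together with every $T$ such that $A\subseteq T\subseteq B$ for some $A\in\mathcal A$ and $B\in\mathcal B$. Then the sums $\sum_{A\in\mathcal A,\,A\subseteq B}f(A)$, for all $B\in\mathcal B$, can be computed in time $O^*(|\mathcal K|)$, as follows.

Identify $R$ with $\{1,\dots,r\}$, and let $f_0$ equal $f$ on $\mathcal A$ and 0 elsewhere. Apply Yates's recurrence $f_j(T)=f_{j-1}(T)+[j\in T]f_{j-1}(T-j)$ on $\mathcal K$, with the value 0 outside $\mathcal K$. The value $f(A)$ reaches $f_r(B)$ along the unique path that adds the elements of $B\setminus A$ in increasing order, and this path stays in $\mathcal K$. By complementation, the same method computes sums over supersets.

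Call a set *low* if its size is at most $(1/2-\gamma)r$, and *high* if its complement is low. Let $\mathcal K$ consist of the low sets, the high sets, and the sets within Hamming distance $2\gamma r$ of a member of $\mathcal L$. It can be listed within the stated time.

Suppose $A\subseteq T\subseteq B$, where $A,B\in\mathcal L$ and $T$ is neither low nor high. If $A$ is not low, then $|T\setminus A|\le2\gamma r$. If $B$ is not high, then $|B\setminus T|\le2\gamma r$. In both cases $T\in\mathcal K$. So one application of the method handles all pairs with $A$ not low, and another handles those with $A$ low and $B$ not high.

For the remaining pairs, $B$ is high, and inclusion–exclusion gives

$$\sum_{A\text{ low},\,A\subseteq B}f(A)=\sum_{T\subseteq R\setminus B}(-1)^{|T|}\sum_{A\text{ low},\,A\supseteq T}f(A).$$

Both summations on the right involve only low sets, so two more applications suffice. ∎

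Lemma 1 alone gives an explicit base for capacity 1.

**Theorem 3.** *For $k=1$ and arbitrary values of goods, all Shapley values can be computed deterministically in time $O^*(1.709^n)$.*

*Proof.* Apply Fact 1, so that $m=|\mathbb G|=v(N)$. Remove the agents who want no good, each of whom multiplies $V(x)$ by $1+x$.

Take $u=v$. A cyclic flat $Z$ has $S(Z)=Z$, so $v(Z)=|\Omega(Z)|$ by (1). Being a flat, $Z$ then equals $\{i:\Omega(i)\subseteq\Omega(Z)\}$. Thus $\mathcal Z$ can be listed by trying all sets of goods, and $Z'\subseteq Z$ is equivalent to $\Omega(Z')\subseteq\Omega(Z)$. A transform over $\mathcal Z$ therefore reduces to Yates's recurrence on the subsets of $\mathbb G$, and Lemma 1 takes time $O^*(2^m)$.

Alternatively, $v$ is the rank function of a matroid of rank $m$, and $V(x)$ can be computed by deletion and contraction. Loops and coloops need no branching, and branching on any other element splits the bases into two non-empty classes. This takes time $O^*\big(\binom nm\big)$.

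Use the first method if $m\le0.773n$, and the second otherwise. The bound follows from $H(0.227)<0.773$ and $2^{0.773}<1.709$. ∎

## 6 Beating Brute Force for Every Capacity

For $k\ge2$ there may be more goods than agents, so enumerating sets of goods no longer helps. Instead we choose a small random set $R$ of agents and enumerate the coalitions $C\subseteq N\setminus R$. For each $C$, we sum over the subsets of $R$ by Lemma 1. The difficulty is to find the required cyclic flats without visiting all coalitions.

### 6.1 Random Restrictions

Let $\beta=2^{-41}$. For a large absolute integer constant $K$, put

$$\lambda=K\lceil\log(2k)\rceil,\qquad\alpha=\frac1{k\lambda},\qquad\delta=\frac\alpha\lambda,\qquad\gamma=\frac\alpha{\lambda^3},\qquad\varepsilon_k=\alpha\gamma^2=\frac1{k^3\lambda^9}.$$

The ratio $\eta=\log(1/\gamma)/\lambda=(\log k+4\log\lambda)/\lambda$ tends to 0 as $K$ grows, uniformly in $k$. Fix $K$ so that $\eta\le\beta/8$. Then $H(x)\le2x\log(1/x)$ gives

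$$kH(2\alpha)\le4\eta\le\frac\beta2,\qquad H(3\delta)\le6\eta\alpha\le\frac\alpha4,\qquad\alpha H(2\gamma)\le4\eta\delta^2\le\frac{\delta^2}2.\tag{6}$$

By Fact 1 we assume $|\mathbb G|\le kn$. We also assume $\alpha n\ge1$, since otherwise $\varepsilon_kn<1$ and enumeration is fast enough. Put $r=\lfloor\alpha n\rfloor\ge\alpha n/2$ and $q=\delta n$. By (6),

$$6q\le r,\qquad2r\le\beta n/2,\qquad\sum_{j\le3q}\binom nj\le2^{r/2}.\tag{7}$$

Let $R$ be a uniformly random $r$-subset of $N$. Given $C\subseteq N\setminus R$, put $a_i=marg(i,C)$ and $b_i=marg(i,C\cup R)$ for $i\in R$. Define the *residual game*

$$u_C(Y)=v(C\cup Y)-v(C)-\sum_{i\in Y}b_i\qquad(Y\subseteq R).$$

It is monotone and submodular, with $u_C(\{i\})=a_i-b_i$. Agents outside $E_C=\{i\in R:a_i>b_i\}$ do not affect it. Hence

$$\begin{aligned}\sum_{Y\subseteq R}v(C\cup Y)x^{|Y|}={}&v(C)(1+x)^r+x(1+x)^{r-1}\sum_{i\in R}b_i\\&+(1+x)^{r-|E_C|}\sum_{Y\subseteq E_C}u_C(Y)x^{|Y|}.\end{aligned}\tag{8}$$

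Let $\mathcal Z_C$ be the family of cyclic flats of $u_C$ on $E_C$. A set $Z\subseteq E_C$ belongs to it exactly when

$$marg(i,C\cup Z)<a_i\ \text{ for all } i\in Z,\qquad marg(i,C\cup Z)>b_i\ \text{ for all } i\in E_C\setminus Z.\tag{9}$$

### 6.2 Finding the Cyclic Flats

Define the family of coalitions

$$\mathcal X=\{X:|X|\ge n/2+q\}\ \cup\ \{X:|S(X)|\le n/2-2q\ \text{ and }\ F(X)\cap R=\emptyset\}.$$

Call $C\subseteq N\setminus R$ *exceptional* if it can be partitioned into sets $P$ and $F$, with $|F|\le3q$, so that $B=S(C\cup R)\setminus P$ satisfies both of the following:

- **(E1)** $|\Omega(B)\setminus\Omega(P)|\le2kr$.
- **(E2)** At least $r/4$ agents of $B\cap R$ want a good outside $\Omega(P)$ that another member of $B$ also wants.

Note that $B\subseteq F\cup R$. By (7), we can test whether $C$ is exceptional in time $O^*(2^{r/2})$. The next lemma locates the cyclic flats of all other $C$.

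**Lemma 3.** *If $C$ is not exceptional and $Z\in\mathcal Z_C$, then $C\cup Z\in\mathcal X$ or $|E_C\setminus Z|<r/4$.*

*Proof.* Put $X=C\cup Z$ and $J=E_C\setminus Z$. Suppose that $X\notin\mathcal X$ and $|J|\ge r/4$. We show that $C$ is exceptional.

Since $a_i\le k$, condition (9) gives $Z\subseteq S(X)$. So $F=F(X)$ lies in $C$ and avoids $R$. As $X\notin\mathcal X$, we have $|X|<n/2+q$ and $|S(X)|>n/2-2q$, whence $|F|<3q$.

Put $P=C\setminus F$, $S'=S(C\cup R)$ and $B=S'\setminus P$. By Fact 3, $P\subseteq S(X)\subseteq S'$ and $h(S')\ge h(P)$. The last inequality says that $|\Omega(B)\setminus\Omega(P)|\le k|B|$. Since $|B|\le r+3q\le2r$, condition (E1) holds.

Each $i\in J$ has $b_i<a_i\le k$, and so belongs to $B\cap R$. Let $p=|\Omega(i)\setminus\Omega(P)|$, and suppose that no other member of $B$ wants any of these $p$ goods. Then

$$D((C\cup R)-i)\ge h(S'-i)=D(C\cup R)-k+p,$$

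so $b_i\ge p$ by (1). On the other hand, $P\subseteq S(X)$ gives

$$D(X+i)\ge h(S(X)+i)\ge D(X)+k-p,$$

so $marg(i,X)\le p\le b_i$. This contradicts (9). Hence every agent of $J$ counts towards (E2), and $C$ is exceptional. ∎

It remains to show that $\mathcal X$ is small and that exceptional coalitions are rare.

**Lemma 4.** *The expected size of $\mathcal X$ is at most $3\cdot2^{(1-\delta^2)n}$, and $\mathcal X$ can be listed in expected time $O^*(2^{(1-\delta^2)n})$.*

*Proof.* At most $2\cdot2^{(1-2\delta^2)n}$ coalitions have a size that differs from $n/2$ by $q$ or more. Any other coalition $X$ can belong to $\mathcal X$ only if $|F(X)|>q$ and $R$ misses $F(X)$. The set $F(X)$ does not depend on $R$, so this has probability at most $(1-\delta)^r\le2^{-\delta^2n}$.

The first part of $\mathcal X$ is listed directly. For the second part, enumerate the sets $A$ with $|A|\le n/2-2q$, of which there are at most $2^{(1-\delta^2)n}$, and keep those with $S(A)=A$. By Fact 3(c), every congested part satisfies this equation, and the family

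$$\{F\subseteq N\setminus(R\cup A):S(A\cup F)=A\}$$

is closed under taking subsets. Backtracking therefore lists this family in polynomial time per member. The sets $A\cup F$ form the second part of $\mathcal X$, without repetition. ∎

The following is the only step that uses the bound $|\mathbb G|\le kn$.

**Lemma 5.** *The expected number of exceptional coalitions is at most $2\cdot2^{n-3r/2}$.*

*Proof.* Call $P\subseteq N$ *atypical* if some set $W$ of at most $2kr$ goods has $|\Gamma(W)|\ge\beta n$ and $\Gamma(W)\cap P=\emptyset$. This notion does not depend on $R$. There are at most $2^{kH(2\alpha)n}$ choices of $W$, and each accounts for at most $2^{(1-\beta)n}$ sets $P$. By (6) and (7), at most $2^{(1-\beta/2)n}\le2^{n-2r}$ sets are atypical.

Now fix disjoint sets $P$ and $F$, where $P$ is not atypical and $|F|\le3q$. We bound the probability that $R$ avoids $P\cup F$ and that (E1) and (E2) hold for this partition.

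Suppose that this event occurs. Join two members of $B$ if they want a common good outside $\Omega(P)$, and properly 2-color a spanning tree of each component of this graph. Every non-isolated vertex then has a neighbor of the other color. One color class contains a set $I$ of at least $r/8$ of the agents counted in (E2). Let $A$ be the other color class, and put $W=\Omega(A)\setminus\Omega(P)$. Then

$$I\subseteq R,\qquad A\subseteq(F\cup R)\setminus I,\qquad|W|\le2kr,\qquad I\subseteq\Gamma(W).$$

Generate $R$ as a random sequence of $r$ distinct agents. There are at most $3^r$ ways to specify the positions of $I$ and of $A\cap R$ in the sequence, and at most $2^{3q}$ choices of $A\cap F$. Fix one such specification, and reveal the agents at all positions other than those of $I$. This determines $A$ and $W$.

If $|W|\le2kr$, then $|\Gamma(W)|<\beta n$, because $\Gamma(W)$ avoids $P$ and $P$ is not atypical. Each remaining position then falls in $\Gamma(W)$ with conditional probability at most $\beta n/(n-r)\le2\beta$. So the event has probability at most

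$$3^r\,2^{3q}\,(2\beta)^{r/8}\le3^r\,2^{r/2}\,2^{-5r}\le2^{-2r}.$$

By (7) there are at most $2^{r/2}$ choices of $F$. Counting atypical and other sets $P$ separately, the expectation is at most $2^{r/2}(2^{n-2r}+2^n2^{-2r})$. ∎

### 6.3 The Algorithm

> **Algorithm 1.** Computing the worth polynomial
>
> **Input:** A unit scenario with $|\mathbb G|\le kn$ and $\alpha n\ge1$.
> **Output:** Its worth polynomial $V(x)$.
>
> 1. Choose a uniformly random $r$-subset $R\subseteq N$.
> 2. List $\mathcal X$, and group its members $X$ by $X\setminus R$.
> 3. For each $C\subseteq N\setminus R$, compute $V_C(x)=\sum_{Y\subseteq R}v(C\cup Y)x^{|Y|}$ as follows.
>    - (a) If $C$ is exceptional, enumerate all $Y\subseteq R$, and skip (b) and (c).
>    - (b) List the sets $Z\subseteq E_C$ with $C\cup Z\in\mathcal X$ or $|E_C\setminus Z|<r/4$. Keep those that satisfy (9).
>    - (c) Evaluate (8) by Lemma 1, using Lemma 2 for the transforms.
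> 4. Return $\sum_Cx^{|C|}V_C(x)$.

**Theorem 4.** *For every capacity $k$ and arbitrary values of goods, all Shapley values can be computed exactly by a zero-error randomized algorithm in expected time $O^*(2^{(1-\varepsilon_k)n})$, where $\varepsilon_k=\Omega(k^{-3}\log^{-9}(2k))$.*

*Proof.* By Fact 1, it suffices to analyze Algorithm 1. By Lemma 3, Step 3(b) finds exactly $\mathcal Z_C$. So the output is correct for every choice of $R$.

For the running time, recall from (7) that $r/6\ge q\ge\delta^2n$. Step 2 takes expected time $O^*(2^{(1-\delta^2)n})$ by Lemma 4. The tests in Step 3(a) take total time $O^*(2^{n-r/2})$. By Lemma 5, the enumerations in that step take expected time $O^*(2^{n-3r/2}\cdot2^r)=O^*(2^{n-r/2})$.

Since $H(1/4)<5/6$, the expected total number of sets listed in Step 3(b) is at most

$$3\cdot2^{(1-\delta^2)n}+2^{n-r}\,2^{5r/6}\le4\cdot2^{(1-\delta^2)n}.$$

By Lemmas 1 and 2, all executions of Step 3(c) together take expected time

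$$O^*\big(2^{n-r}\,2^{(1-2\gamma^2)r}+2^{(1-\delta^2)n}\,2^{H(2\gamma)r}\big).$$

By (6) and $\alpha n/2\le r\le\alpha n$, this is $O^*(2^{(1-\alpha\gamma^2)n}+2^{(1-\delta^2/2)n})$. As $\varepsilon_k=\alpha\gamma^2\le\delta^2/2$, every step is within the stated bound. ∎

**Corollary 1.** *For capacity $k$, the bound $UB_i$ can be computed with zero error in expected time $O^*(2^{(1-\varepsilon_k)|Neigh(i)|})$. For $k=1$, it can be computed deterministically in time $O^*(1.709^{|Neigh(i)|})$.*

*Proof.* Apply Theorems 4 and 3 to the scenario restricted to $Neigh(i)+i$. ∎

## 7 Conclusions and Future Work

Under SETH, which implies ETH, the optimal bases satisfy

$$1<base(1)\le base(2)\le\cdots,\qquad base(k)<2\ \text{ for all }k,\qquad\lim_{k\to\infty}base(k)=2.$$

Thus, if one base must serve all capacities, both the exact method and the neighborhood bounds of Lupia et al. (2017) have the best possible base. For any one capacity, the exact value and the upper bound can be computed exponentially faster.

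Several questions remain. Algorithm 1 uses randomness and exponential space, and its constants are far too weak for actual VQR instances. An explicit base well below 2 for $k=2$ would be valuable. Theorem 1 also gives no rate at which $base(k)$ approaches 2.

Finally, Corollary 1 does not cover $LB_i$. That bound keeps all non-neighbors of $i$ in every coalition, so the number of relevant goods need not be linear in $|Neigh(i)|$, and Lemma 5 does not apply. We do not know whether $LB_i$ admits a base below 2 for each fixed capacity.
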